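Claude

*Autonomous unpublished manuscript*

*Research article*

# What the degree buys in local polynomial regression for functional dependent data

**Abstract:** Bouanani and Bouzebda estimate a regression operator by fitting a polynomial of degree $p$ in a scalar variable comparable to the distance from the query curve. Their limit theorem needs an invertible moment matrix. When the variable is the distance itself and the covariate is an infinite-dimensional Gaussian process, that matrix has rank one. We determine what the degree achieves in this case, for covariance eigenvalues of order $k^{-\gamma}$ and strongly mixing data. For multi-index operators with $s$-Hölder links, $0<s\le1$, the best integrated risk of a local smoother of degree $p$ has order $\{(\log n)^{\gamma}\min(p+1,\log n)\}^{-s/2}$, uniformly in $p$. Raising the degree therefore improves the rate even for nondifferentiable links. An explicit smoother of degree proportional to $\log n$ attains $(\log n)^{-s(\gamma+1)/2}$, and no function of the distances and responses, linear or not, does better. Without the index structure the gain disappears: over the whole Hölder class, no degree up to a constant times $\log n$ improves on the Nadaraya–Watson rate.

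**Keywords:** functional data analysis; local polynomial estimation; small ball probability; minimax rate; strong mixing

**Mathematics Subject Classification:** 62G08, 62G20, 62R10, 60G15

## 1. Introduction

Most nonparametric methods for functional data reach the observed curves through their distances to a query curve; see Ferraty and Vieu [13]. For a Gaussian covariate with eigenvalues of order $k^{-\gamma}$, the nearest of $n$ curves lies at a distance of order
$$h_n=(\log n)^{-(\gamma-1)/2},$$
and the Nadaraya–Watson estimator of an $s$-Hölder operator has error $O(h_n^s)$. Mas [18] and Chowdhury and Chaudhuri [7] proved logarithmic lower bounds at a fixed point, and Meister [19] did so for least favourable designs. Recently, Liu [17] showed that the integrated minimax rate for Lipschitz operators under a known Gaussian design is $h_n/\log n$. His Hermite series estimator uses the coordinates of the curves.

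Local polynomial fitting has entered this field in two ways. Berlinet et al. [3], Ferraty and Nagy [12] and Jirak et al. [14] fit polynomials in many coordinates, and [14] obtains polynomial rates for supersmooth operators. Barrientos-Marin et al. [1] instead fit a line in one scalar locating function. Following [1] and [2], Bouanani and Bouzebda [4] allow any fixed degree and mixing observations. In finite dimension, Okuno and Shimodaira [20] and Cao et al. [5] use polynomials in the distance to exploit higher smoothness. The results of [4, 5, 20] rest on nondegeneracy conditions, and that of [4] fails for Gaussian curves (Remark 3.1).

This leads to the question studied here: *how much does a polynomial of degree $p$ in the distance gain in infinite dimension, and where does the gain stop?* We are not aware of earlier work on it. We obtain the following exact orders of the integrated risk.

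| Operators | Estimators | Best risk | Brownian covariate, $s=1$ |
|---|---|---|---|
| all $s$-Hölder | degree $p\le c\log n$ | $h_n^s$ | $(\log n)^{-1/2}$ |
| multi-index | degree $p\le\log n$ | $\big(h_n/\sqrt{(p+1)\log n}\big)^s$ | $(p+1)^{-1/2}(\log n)^{-1}$ |
| multi-index | all based on distances | $(h_n/\log n)^s$ | $(\log n)^{-3/2}$ |

In finite dimension, degree zero is already rate optimal for $s\le1$, so the second line has no classical counterpart. The third line measures the information lost in passing from curves to distances. Index models can be estimated at polynomial rates from whole curves [6], but from distances the rate is logarithmic even when there is one known index.

The upper bound extrapolates a Gaussian kernel to zero width, an idea related to the higher-order kernels of Wand and Schucany [24] and to [20]. Our lower bounds use Assouad's scheme [23], moment matching [16], Fourier bounds as in deconvolution [10], and the saddle point method [8]. The new ingredients are a bias bound at complex bandwidths and a construction of alternatives adapted to any prescribed pattern of signs of the weights.

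Section 2 defines the estimators, and Section 3 states the conditions and main results. Section 4 treats the conditional distribution function, and Section 5 lists open questions. Section 6 derives the theorems from four lemmas, which are proved in Appendix A. Appendix B recalls three standard inequalities.

## 2. Local polynomial regression

**Definition 2.1.** The strong mixing coefficients of a stationary sequence $(Z_i)$ are
$$\alpha(k)=\sup\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|:\ E\in\sigma(Z_i,\,i\le j),\ E'\in\sigma(Z_i,\,i\ge j+k),\ j\ge1\}.$$

Let $(X_i,Y_i)$ be a stationary sequence of copies of $(X,Y)\in\mathfrak F\times\mathbb R$, where $\mathfrak F$ is a separable Hilbert space. Write
$$r(x)=\mathbb E(Y\mid X=x),\qquad D_i=\|X_i-x\|,\qquad N=\log n .$$
When both locating functions of [4] equal the distance, their estimator of $r(x)$ is the intercept in
$$\min_{c_0,\dots,c_p}\ \sum_{i=1}^n\Big(Y_i-\sum_{l=0}^pc_lD_i^l\Big)^2K(D_i/h),\tag{2.1}$$
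where $K\ge0$ vanishes beyond $1$. This intercept is $\sum_iK(D_i/h)P(D_i)Y_i$ for a design-dependent polynomial $P$ of degree at most $p$. We retain only the resulting restriction on signs.

**Definition 2.2.** A *radial estimator* is a measurable function of $x$ and $(D_i,Y_i)_{i\le n}$. It is a *local smoother of degree $p$*, written $\widehat r\in\mathcal W_p(h)$, if $\widehat r(x)=\sum_iW_iY_i$, where

- the weights are functions of $(x,D_1,\dots,D_n)$, and $W_i=0$ when $D_i>h$;
- the nonzero weights, listed by increasing distance, change sign at most $p$ times.

Thus $\mathcal W_p(h)$ contains (2.1) for every kernel and every bandwidth at most $h$, even if they are chosen from the distances.

We now construct the smoother that attains our bounds. For complex $|z|<1$, let
$$U_n(z)=\frac1n\sum_{i:\,D_i\le h}\exp\Big(-\frac{ND_i^2}{h^2(1-z)}\Big),\qquad V_n(z)=\frac1n\sum_{i:\,D_i\le h}Y_i\exp\Big(-\frac{ND_i^2}{h^2(1-z)}\Big).$$
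For real $z$, the ratio $V_n/U_n$ is a Nadaraya–Watson estimator whose kernel narrows as $z\uparrow1$. Expand it at the origin as $\sum_j\widehat c_jz^j$, and take a Cesàro mean of order $q$ at $z=1$:
$$\widehat r_p(x)=\binom{p+q}{q}^{-1}\sum_{j=0}^p\binom{p-j+q}{q}\,\widehat c_j .\tag{2.2}$$
If $\min_{|z|\le1/2}|U_n(z)|<n^{-b}$, set $\widehat r_p(x)=0$ instead. The parameters $h,q,b$ are fixed in (3.1).

The coefficient of $z^j$ in $e^{-y/(1-z)}$ is $e^{-y}$ times a polynomial of degree $j$ in $y$. Hence the weights of $\widehat r_p$ are $n^{-D_i^2/h^2}\mathbf 1_{\{D_i\le h\}}P(D_i^2)$ with $\deg P\le p$, and $\widehat r_p\in\mathcal W_p(h)$.

## 3. Main results for the regression operator

### 3.1. Assumptions

**(H1)** The law $\mu$ of $X$ is centred Gaussian. Its covariance $\Gamma$ has an orthonormal eigenbasis $(e_k)$ with nonincreasing eigenvalues $\lambda_k\asymp k^{-\gamma}$, where $\gamma>1$.

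**(H2)** $|Y|\le1$, and the sequence $(X_i,Y_i)$ satisfies $\alpha(k)\le C_0k^{-a}$ for given $a,C_0>0$.

Fix $0<s\le1$ and an integer $d\ge1$. Let $\mathcal H_s$ be the class of operators with $|r|\le1$ and $|r(x)-r(x')|\le\|x-x'\|^s$. Let $\mathcal I_{s,d}\subset\mathcal H_s$ consist of the countable convex combinations of operators $x\mapsto g(Ax)$, where $A:\mathfrak F\to\mathbb R^d$ is linear, $\|A\|\le1$, $|g|\le1$ and $|g(y)-g(y')|\le|y-y'|^s$.

The risk over a class $\mathcal F$ is
$$R_n(\widehat r,\mathcal F)=\sup\int\mathbb E|\widehat r(x)-r(x)|\,\mu(dx),$$
where the supremum runs over stationary sequences with $X\sim\mu$ that satisfy (H2) and have $r\in\mathcal F$.

### 3.2. Comments on the conditions

Condition (H1) covers Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process in $L^2[0,1]$, all with $\gamma=2$, as well as fractional Brownian motion. No condition on joint small ball probabilities is needed. The class $\mathcal H_s$ corresponds to condition (U4) of [4]. Up to scaling, $\mathcal I_{s,d}$ contains the single-index, multi-index and projection pursuit models with bounded Hölder links.

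We take $h=Hh_n$ for a large constant $H$. Let $\phi_x(h)=\mathbb P(\|X-x\|\le h)$. At almost every $x$ one has $-\log\phi_x(h)\asymp h^{-2/(\gamma-1)}$; see [9]. Bandwidths with polynomially small $\phi_x(h)$, which are the ones used in [4], are therefore $O(h_n)$.

**Remark 3.1.** Fix $t\in(0,1)$, and let $V$ be the part of $\|X-x\|^2$ carried by the first $k$ coordinates. For small $u$ we have $\mathbb P(V\le t^2u)\le2t^k\,\mathbb P(V\le u)$. Conditioning on the other coordinates gives $\phi_x(th)\le2t^k\phi_x(h)$ for small $h$. As $k$ is arbitrary, $\phi_x(th)/\phi_x(h)\to0$, a familiar degeneracy [11, 18]. For the fit (2.1), every entry of the matrix $S$ in [4, Theorem 3.2] then equals $1$. That theorem involves $S^{-1}$, so it does not apply when $p\ge1$.

### 3.3. Sharp rates

In (2.2), take
$$h=Hh_n,\qquad q=2d+3,\qquad b=\min(a,1/2)/16 .\tag{3.1}$$
Here $H\ge H_0$ is any fixed number, where $H_0\ge1$ depends only on the constants in (H1) and (H2). The estimator uses neither $s$, nor the index directions, nor the eigenfunctions.

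**Theorem 3.2.** *Assume (H1) and (H2), and put $\varrho_{n,p}=\{N^\gamma\min(p+1,N)\}^{-1/2}$. There are $c,C>0$ and $n_0$ such that, for all $n\ge n_0$ and all integers $p\ge0$,*
$$c\,\varrho_{n,p}^s\le\inf_{\widehat r\in\mathcal W_p(h)}R_n(\widehat r,\mathcal I_{s,d})\le R_n\big(\widehat r_{\min(p,\lfloor bN\rfloor)},\mathcal I_{s,d}\big)\le C\varrho_{n,p}^s .$$

The saturation at $p\asymp\log n$ is caused neither by linearity nor by locality.

**Theorem 3.3.** *Under (H1) and (H2),*
$$\inf_{\widehat r\ \mathrm{radial}}R_n(\widehat r,\mathcal I_{s,d})\asymp R_n(\widehat r_{\lfloor bN\rfloor},\mathcal I_{s,d})\asymp(\log n)^{-s(\gamma+1)/2}.$$

Both lower bounds hold already for independent data, known $\mu$, and operators $r(x)=g(\langle x,e_1\rangle)$. The next result shows that some structure on $r$ is necessary for the gain.

**Theorem 3.4.** *Under (H1) and (H2), there is $c_*>0$ such that, uniformly in $0\le p\le c_*\log n$,*
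$$\inf_{\widehat r\in\mathcal W_p(h)}R_n(\widehat r,\mathcal H_s)\asymp R_n(\widehat r_0,\mathcal H_s)\asymp h_n^s .$$

Theorem 3.4 does not follow from pointwise bounds such as [18], whose alternatives depend on the query point. For $s=1$ and independent data, it shows that these smoothers miss the rate attained in [17] by a factor $\log n$.

## 4. The conditional distribution function

Let $Y$ be real, not necessarily bounded. Fix $y$, and put $F^x(y)=\mathbb P(Y\le y\mid X=x)$. Smoothers are now applied to the responses $\mathbf 1_{\{Y_i\le y\}}$.

**Corollary 4.1.** *Under (H1) and the mixing condition in (H2), Theorems 3.2–3.4 hold for the operator $x\mapsto F^x(y)$.*

## 5. Concluding remarks

The gain comes from a difference in cost. Narrowing the kernel by a factor $\sqrt p$ raises the polynomially small kernel mass to a power of order $p^{1/\gamma}$. A polynomial of degree $p$ gives the same resolution in each index direction, and the price in noise amplification is only exponential in $p$.

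Several questions are not settled here. The lower bounds apply to the least squares fit (2.1), but we do not claim that it attains them. We do not know whether Theorem 3.4 extends to all radial estimators. Links with $s>1$, quadratic loss, and locating functions that carry more information than the distance also remain to be studied.

## 6. Proof of the main results

The positive constants $c,C$ may change from line to line. They depend only on $s,d,H$ and the constants in (H1) and (H2), and never on $n,p,x$ or the parameters $m,\varepsilon$ below. We assume that $n$ is large.

Write $x=\sum_k\sqrt{\lambda_k}\,\xi_ke_k$, so that the $\xi_k$ are independent standard normal variables under $\mu$. For $\operatorname{Re}\theta\ge0$,
$$\mathbb Ee^{-\theta\|X-x\|^2}=\prod_k(1+2\theta\lambda_k)^{-1/2}\exp\Big(-\frac{\theta\lambda_k\xi_k^2}{1+2\theta\lambda_k}\Big)\ne0 .\tag{6.1}$$

### 6.1. Upper bounds

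Define
$$\bar r_x(\theta)=\frac{\mathbb E[r(X)e^{-\theta\|X-x\|^2}]}{\mathbb Ee^{-\theta\|X-x\|^2}},\qquad\theta_n=\frac N{h^2}=\frac{N^\gamma}{H^2}.$$
The function $\bar r_x$ is holomorphic for $\operatorname{Re}\theta>0$. For real $\theta$ it is the mean of $r$ under
$$\mathcal N(x-Zx,\ \Gamma Z),\qquad Z=(\mathrm{Id}+2\theta\Gamma)^{-1}.\tag{6.2}$$
Let $\widetilde r_p(x)$ be the mean (2.2) formed from the Taylor coefficients of $\bar r_x(\theta_n/(1-z))$.

**Lemma 6.1.** *If $r\in\mathcal I_{s,d}$ and $\eta=\operatorname{Re}\theta/|\theta|>0$, then*
$$\int|\bar r_x(\theta)-r(x)|\,\mu(dx)\le C|\theta|^{-s/2}\eta^{-3d/2-2}.$$

**Lemma 6.2.** *If $H_0$ is large enough and $p\le bN$, then for every model satisfying (H1) and (H2),*
$$\int\mathbb E|\widehat r_p-r|\,d\mu\le\int|\widetilde r_p-r|\,d\mu+Cn^{-b/4}.$$

*Proof of the upper bounds.* By Cauchy's formula on the circle $|z|=1-1/(p+2)$,
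$$\widetilde r_p(x)-r(x)=\binom{p+q}q^{-1}\frac1{2\pi i}\oint\frac{\bar r_x(\theta_n/(1-z))-r(x)}{(1-z)^{q+1}z^{p+1}}\,dz .$$
Put $w=(p+2)|1-z|$. On this circle,
$$|z|^{-p-1}\le e,\qquad w\ge\max\{1,\ c(p+2)|\arg z|\}.$$
The point $\theta=\theta_n/(1-z)$ has $|\theta|=(p+2)\theta_n/w$ and $\eta\ge1/w$. Lemma 6.1 therefore gives
$$\int|\widetilde r_p-r|\,d\mu\le C\{(p+2)\theta_n\}^{-s/2}\,(p+2)\oint w^{s/2+3d/2+1-q}\,|dz|\le C\{(p+1)N^\gamma\}^{-s/2},$$
because the exponent of $w$ is at most $-2$. With Lemma 6.2, this proves the upper bounds in Theorems 3.2 and 3.3.

For $r\in\mathcal H_s$, (6.2) and Jensen's inequality give
$$\int|\widetilde r_0-r|\,d\mu\le\Big(2\sum_k\min(\lambda_k,\theta_n^{-1})\Big)^{s/2}\le Ch_n^s .$$
With Lemma 6.2, this is the upper bound in Theorem 3.4. $\square$

### 6.2. Lower bounds

We use independent observations with $Y\in\{-1,1\}$ and $\mathbb E(Y\mid X)=r(X)$. Let $T=\|X-x\|^2/h_n^2$. If $r$ is bounded and depends on finitely many coordinates, the signed measure $\mathbb E[r(X);T\in dt]$ has a smooth density $F_r$. Indeed, by (6.1) the remaining coordinates make its Fourier transform decay faster than any power. The pair $(T,Y)$ has density $(F_1\pm F_r)/2$ at $(t,\pm1)$, and $\mathbb E(Y\mid T)=F_r(T)/F_1(T)$.

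Given an integer $1\le m\le N+1$ and $\varepsilon\in(0,1)$, put
$$\ell=\frac18\sqrt{\frac{\varepsilon}{mN^\gamma}},\qquad\psi_j(x)=\ell^s\operatorname{dist}\big(\langle x,e_1\rangle/\ell,\ \mathbb R\setminus[j,j+1]\big),\qquad\psi_\Delta=\sum_j\Delta_j\psi_j .$$
If all $|\Delta_j|\le1$, then $\psi_\Delta$ is bounded by $\ell^s/2$ and is $\ell^{s-1}$-Lipschitz. Hence $\psi_\Delta\in\mathcal I_{s,d}$.

Group the cells $[j\ell,(j+1)\ell]$ into consecutive blocks of $8m$ cells, and keep the blocks contained in $[-1,1]$. Their common length tends to zero, uniformly in $m$ and $\varepsilon$. For each block $B$, choose an extreme point $\Delta^B$ of the polytope
$$\{\Delta\in[-1,1]^B:\ \mathbb E[\psi_\Delta(X)\langle X,e_1\rangle^k]=0\ \text{ for }0\le k<4m\},$$
and set $r_B=\psi_{\Delta^B}$. At least $4m$ coordinates of $\Delta^B$ equal $\pm1$. Thus $|r_B|\ge\ell^s/4$ on at least a quarter of the block.

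By the strong law, there is a constant $\Xi$ such that, with $\mu$-probability at least $1/2$,
$$\sum_{k=2}^j\xi_k^2\le\Xi j\quad\text{for all }j .\tag{6.3}$$
Let $\mathcal G$ be the set of $x$ that satisfy (6.3) and have $|r_B(x)|\ge\ell^s/4$ for some block $B$. By independence, $\mu(\mathcal G)\ge c$. For $x\in\mathcal G$, the letter $B$ denotes that block.

**Lemma 6.3.** *For $m=\lceil N\rceil$ and a small fixed $\varepsilon$, we have $\int|F_{r_B}|=o(1/n)$, uniformly in $x\in\mathcal G$.*

**Lemma 6.4.** *There are constants $t_1,\varepsilon,c_*\in(0,1)$ and an integer $K_0$ with the following properties. Let $p\le c_*N$, $m=K_0(p+1)$, $x\in\mathcal G$ and $I=[t_1,H^2]$.*

*(i) $\mathbb P(T<t_1)\le n^{-2}$.*

*(ii) Let $\omega(t)=\pm\prod_i(t-\tau_i)$ have at most $p$ zeros, all simple and in $I$. There is $\Delta\in\mathbb R^B$ with $\|\Delta\|_1\le1/4$ such that $\omega F_{r_B+\psi_\Delta}\ge0$ on $I$.*

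*(iii) There is $r_*\in\mathcal H_s$, not depending on $x$, such that for all $x\in\mathcal G$ outside a set of measure $o(1)$, we have $r_*(x)\ge ch_n^s$ and (ii) holds with $r_*$ in place of $r_B$.*

*Proof of the lower bound in Theorem 3.3.* Use the parameters of Lemma 6.3 and the prior $r=\sum_B\sigma_Br_B$, with independent uniform signs. Fix $x\in\mathcal G$ and the signs of all other blocks. Flipping $\sigma_B$ changes $r(x)$ by at least $\ell^s/2$. It changes the law of $(T_i,Y_i)_{i\le n}$ by at most $n\int|F_{r_B}|\le1/2$ in total variation.

By Lemma B.3, every radial estimator has Bayes risk at least $\ell^s/8$ at $x$. Integrate over $\mathcal G$, and note that $\ell\asymp N^{-(\gamma+1)/2}$. $\square$

*Proof of the lower bounds in Theorems 3.2 and 3.4.* For $p>c_*N$, Theorem 3.2 follows from Theorem 3.3. For $p\le c_*N$, use the parameters of Lemma 6.4 and, for the two theorems respectively, the priors
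$$r=\tfrac12\Big(\sum_B\sigma_Br_B+\sum_j\sigma_j'\psi_j\Big),\qquad r=\tfrac12\Big(\sigma r_*+\sum_j\sigma_j'\psi_j\Big).$$
All signs are independent and uniform. The priors are carried by $\mathcal I_{s,d}$ and $\mathcal H_s$.

Fix $x\in\mathcal G$, outside the exceptional set in the second case. Let $r_0$ stand for $r_B$ or $r_*$. In both cases $|r_0(x)|\ge\ell^s/4$, since $\ell=o(h_n)$.

The law of the distances does not depend on $r$. Given the distances, the bias of a smoother in $\mathcal W_p(h)$ is the linear functional
$$\mathcal L(r)=\sum_iW_i\frac{F_r(T_i)}{F_1(T_i)}-r(x).$$
By (i), with probability at least $1/2$ every $T_i$ with $W_i\neq0$ lies in $I$. On this event, place one zero of $\omega$ strictly inside each gap across which the nonzero weights change sign. Choose the sign of $\omega$ so that $r_0(x)W_i\,\omega(T_i)<0$ whenever $W_i\ne0$.

Take $\Delta$ from (ii) or (iii). Every term of the sum in $\mathcal L(r_0+\psi_\Delta)$ is zero or has sign opposite to $r_0(x)$. Also $|\psi_\Delta(x)|\le\ell^s/8$. Therefore
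$$|\mathcal L(r_0)|+\max_j|\mathcal L(\psi_j)|\ge|\mathcal L(r_0+\psi_\Delta)|\ge|r_0(x)|/2 .$$
For real numbers $u_i$ and independent uniform signs,
$$\mathbb E\Big|u_0+\sum_{i\ge1}\sigma_iu_i\Big|\ge\max_{i\ge1}|u_i|.\tag{6.4}$$
So the prior mean of $|\mathcal L(r)|$ is at least $|r_0(x)|/8$. By Jensen's inequality, the Bayes risk at $x$ is at least $|r_0(x)|/16$. Integration in $x$ gives the bounds $c\ell^s\asymp\varrho_{n,p}^s$ and $ch_n^s$. $\square$

*Proof of Corollary 4.1.* The upper bounds apply directly to the indicators. For the lower bounds, replace the binary response $Y$ by $y-Y$. Then $F^x(y)=(1+r(x))/2$, which stays in the same class. The conditional bias of a smoother becomes $\{\mathcal L(1)+\mathcal L(r)\}/2$, and (6.4) allows for the extra term. $\square$

## A. Appendix

*Proof of Lemma 6.1.* By convexity, take $r=g(A\,\cdot)$. Replacing $\mathbb R^d$ by the range of $A$, we may assume that $A$ is onto.

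Let $z_k=(1+2\theta\lambda_k)^{-1}$ and $\tau=2|\theta|\lambda_k$. Then
$$|z_k|^{-2}=1+2\tau\eta+\tau^2,\qquad\operatorname{Re}z_k=(1+\tau\eta)|z_k|^2,\qquad|\operatorname{Im}z_k|=\tau\sqrt{1-\eta^2}\,|z_k|^2 .$$
Consequently
$$|z_k|^2\le\operatorname{Re}z_k,\quad(\operatorname{Im}z_k)^2\le(1-\eta^2)\operatorname{Re}z_k,\quad|\operatorname{Im}z_k|\le\frac{\sqrt{1-\eta^2}}{\eta}\operatorname{Re}z_k,\quad\lambda_k|z_k|\le\frac1{2|\theta|}.\tag{A.1}$$

The symmetric matrix $\Sigma=A\Gamma ZA^*$ has positive definite real part. Let $\varphi_\Sigma$ be the centred Gaussian density, continued analytically in its argument and its covariance. By (6.2) and analytic continuation in $\theta$,
$$\bar r_x(\theta)-r(x)=\int_{\mathbb R^d}\{g(Ax+y)-g(Ax)\}\,\varphi_\Sigma(y+AZx)\,dy .$$
Write $\Sigma=L(\mathrm{Id}+i\beta)L^\top$, with $L$ real and invertible and $\beta=\operatorname{diag}(\beta_j)$ real. Write $-L^{-1}AZx=u+iw$ with $u,w$ real. Under $\mu$, the vectors $u$ and $w$ are centred Gaussian. By (A.1),
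$$\|L\|^2\le\frac1{2|\theta|},\qquad1+\beta_j^2\le\eta^{-2},\qquad\operatorname{Cov}u\le\mathrm{Id},\qquad\operatorname{Cov}w\le(1-\eta^2)\,\mathrm{Id}.$$

Completing the square gives
$$|\varphi_{\mathrm{Id}+i\beta}(y-u-iw)|=e^{|w|^2/2}\,\varphi_{\mathrm{Id}+\beta^2}(y-u-\beta w)\prod_j(1+\beta_j^2)^{1/4}.$$
After the substitution $y\mapsto Ly$, the Hölder condition yields
$$|\bar r_x(\theta)-r(x)|\le C|\theta|^{-s/2}\eta^{-d/2-1}\,e^{|w|^2/2}\,(1+|u|+|w|).$$
Apply Hölder's inequality under $\mu$ with exponents $1+\eta^2/2$ and $1+2/\eta^2$. Since $(1+\eta^2/2)(1-\eta^2)\le1-\eta^2/2$, the norm of the exponential is at most $C\eta^{-d}$. Gaussian moment bounds give $C\eta^{-1}$ for the last factor. $\square$

*Proof of Lemma 6.2.* With $\theta=\theta_n/(1-z)$, let $U(z)=\mathbb Ee^{-\theta\|X-x\|^2}$ and $V(z)=\mathbb E[Ye^{-\theta\|X-x\|^2}]$. Since $\operatorname{Re}(1-z)^{-1}\ge1/2$ for $|z|<1$, all the exponentials have modulus at most $1$, and those with $D_i>h$ have modulus at most $n^{-1/2}$.

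Lemma B.1 gives $\mathbb E|U_n(z)-U(z)|+\mathbb E|V_n(z)-V(z)|\le Cn^{-8b}$. By Cauchy's formula on $|z|=3/4$ and Markov's inequality, the event
$$\sup_{|z|\le1/2}\big(|U_n-U|+|V_n-V|\big)\le n^{-4b}\tag{A.2}$$
fails with probability at most $Cn^{-4b}$. Cauchy's estimate and $2^p\le n^b$ show that $|\widehat r_p|\le2n^{2b}$ always. So the failure of (A.2) contributes at most $Cn^{-2b}$ to the risk.

Suppose that (A.2) holds and $\min_{|z|\le1/2}|U_n|\ge n^{-b}$. Then $|V_n/U_n-V/U|\le2n^{-2b}$ on that disc, and hence $|\widehat r_p-\widetilde r_p|\le4n^{-b}$.

In the remaining case, the loss is at most $1$ and $\min_{|z|\le1/2}|U|\le2n^{-b}$. By (6.1), this minimum is at least $e^{-G(x)}$, where
$$G(x)=\sum_k\big\{\tfrac12\log(1+4\theta_n\lambda_k)+\xi_k^2\min(2\theta_n\lambda_k,\tfrac12)\big\}.$$
Since $\mathbb Ee^{t\xi^2}\le e^{2t}$ for $0\le t\le1/4$,
$$\int e^{G/2}d\mu\le\exp(C'\theta_n^{1/\gamma})=n^{C'H^{-2/\gamma}},$$
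with $C'$ independent of $H$. Choose $H_0$ so that this exponent is at most $b/4$. Markov's inequality then gives $\mu(e^{-G}\le2n^{-b})\le2n^{-b/4}$. $\square$

From now on, $x\in\mathcal G$. Decompose
$$T=T'+v/N,\qquad v=N^\gamma\langle X-x,e_1\rangle^2 .$$
The variables $T'$ and $v$ are independent, and $v\le\varepsilon m$ when $\langle X,e_1\rangle$ lies in $B$. Let $f$ be the density of $T'$. Put $a_k=2N^\gamma\lambda_k\asymp(N/k)^\gamma$. By (6.1), $\mathbb Ee^{-N\zeta T'}=e^{-N\Lambda(\zeta)}$, where
$$\Lambda(\zeta)=\frac1{2N}\sum_{k\ge2}\Big\{\log(1+a_k\zeta)+\xi_k^2\frac{a_k\zeta}{1+a_k\zeta}\Big\}$$
is holomorphic off $(-\infty,0]$.

For $\Delta\in\mathbb R^B$, let
$$M_\Delta(\zeta)=\ell^{-1-s}\,\mathbb E[\psi_\Delta(X)e^{-\zeta v}],$$
and let $Q_\Delta$ be its Taylor polynomial of degree $2m-1$ at $0$. By construction, $Q_{\Delta^B}=0$. For a polynomial $P$, write $\|P\|$ for the sum of the moduli of its coefficients.

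**Lemma A.1.** *(i) For all complex $\zeta$, $|M_\Delta(\zeta)-Q_\Delta(\zeta)|\le C\|\Delta\|_1\varepsilon^{2m}e^{m|\zeta|}$.*

*(ii) Every real polynomial $Q$ of degree at most $m$ equals $Q_\Delta$ for some $\Delta$, linear in $Q$, with $\|\Delta\|_1\le(C/\varepsilon)^m\|Q\|$.*

*Proof.* We have $\mathbb E\psi_j(X)\asymp\ell^{1+s}$, and $\sum_{k\ge2m}(\varepsilon m|\zeta|)^k/k!\le\varepsilon^{2m}e^{m|\zeta|}$. This gives (i).

For (ii), at least $4m$ cells of $B$ lie on one side of $\langle x,e_1\rangle$. Keep every second one, and label $2m$ of these consecutively. Consider the square matrix
$$\mathbf M_{jk}=\ell^{-1-s}\,\mathbb E[\psi_j(X)(v/\varepsilon m)^k],\qquad1\le j\le2m,\quad0\le k<2m .$$
By the mean value theorem, $\mathbf M$ sends the coefficients of a real polynomial $P$ to $(\kappa_jP(u_j^2))_j$. Here $\kappa_j\ge c$, $u_j\in[0,1]$ and $|u_i-u_j|\ge|i-j|/(8m)$. Thus
$$\prod_{i\ne j}|u_i^2-u_j^2|\ge\prod_{i\ne j}|u_i-u_j|^2\ge\Big(\frac{(j-1)!\,(2m-j)!}{(8m)^{2m-1}}\Big)^2\ge C^{-m}.$$
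Lagrange interpolation gives $\|P\|\le C^m\max_j|P(u_j^2)|$. So $\mathbf M$ is invertible, and the entries of its inverse are bounded by $C^m$.

If $Q=\sum_kQ_k\zeta^k$, solve $(\mathbf M^\top\Delta)_k=(-1)^kk!\,Q_k/(\varepsilon m)^k$. The right sides are bounded by $\varepsilon^{-m}\|Q\|$, which proves (ii). $\square$

*Proof of Lemma 6.3.* We have
$$\int e^{-iNyt}F_{r_B}(t)\,dt=\ell^{1+s}M_{\Delta^B}(iy)\,e^{-N\Lambda(iy)}.$$
By Lemma A.1(i), its modulus is at most $Cm\varepsilon^{2m}e^{m|y|}$. It is also at most
$$\prod_{k=2}^{2m+1}(1+a_k^2y^2)^{-1/4}\le(c|y|)^{-m}.$$
Use the second bound for $|y|>y_0=e^5/c$. Use the first elsewhere, with $\varepsilon^2\le e^{-y_0-5}$. Fourier inversion gives $\sup|F_{r_B}|\le CN^2n^{-5}$.

Finally, $\|x\|\le C$ on $\mathcal G$, so $\mathbb ET\le CN^\gamma$. Hence
$$\int|F_{r_B}|\le n^2\sup|F_{r_B}|+\mathbb P(T>n^2)=o(1/n).\qquad\square$$

Lemma 6.4 requires relative bounds on $F_r/f$, for which we first estimate $\Lambda$. If $|\arg\zeta|\le5\pi/6$, then $|1+a_k\zeta|\ge\frac12\max(1,a_k|\zeta|)$. Summation by parts with (6.3) gives, in this sector,
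$$|\Lambda'(\zeta)|\le\frac CN\sum_{k\ge1}\min(a_k,|\zeta|^{-1})\le C|\zeta|^{1/\gamma-1}.\tag{A.3}$$
For real $\zeta\ge(4/N)^\gamma$ and real $y$,
$$\Lambda'(\zeta)\ge c\zeta^{1/\gamma-1},\qquad-\Lambda''(\zeta)\ge c\zeta^{1/\gamma-2},\qquad\operatorname{Re}\Lambda(\zeta+iy)-\Lambda(\zeta)\ge c\zeta^{1/\gamma}\log(1+cy^2/\zeta^2).\tag{A.4}$$
Indeed, every term of $\Lambda$ contributes nonnegatively to these three quantities. It suffices to keep the logarithmic terms with $2\le k\le N\zeta^{1/\gamma}$, for which $a_k/(1+a_k\zeta)\ge c/\zeta$.

Since $\Lambda(\zeta)\ge\zeta\Lambda'(\zeta)$, we can fix $t_1\in(0,1)$ with $\Lambda(1/t_1)\ge3$. For $t\in I=[t_1,H^2]$, the equation $\Lambda'(\zeta)=t$ has a unique positive solution $\zeta_t$. By (A.3) and (A.4), it lies in a fixed interval $J=[\zeta_-,\zeta_+]\subset(0,\infty)$. Put
$$\Omega=\{\zeta:\ |\arg\zeta|\le3\pi/4,\ |\zeta|\ge\zeta_-/2\}.$$
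Fix $R_0\ge2\zeta_+$ such that $|\Lambda'|\le t_1/4$ on $\Omega\cap\{|\zeta|\ge R_0/2\}$. Let $\mathcal C$ be the upward contour made of the segment $[-iR_0,iR_0]$ and the rays $\pm iR_0+e^{\pm3\pi i/4}\mathbb R_+$. Define
$$[M](t)=\frac N{2\pi i}\int_{\zeta_++\mathcal C}M(\zeta)\,e^{N(\zeta t-\Lambda(\zeta))}\,d\zeta,\qquad\mathcal TM=\frac{[M]}{[1]} .$$

**Lemma A.2.** *There are $\rho,c_1\in(0,1)$ with the following properties. For $t$ in the complex $\rho$-neighbourhood $I_\rho$ of $I$, the equation $\Lambda'(\zeta)=t$ has a solution $\zeta_t$ within $\zeta_-/4$ of $J$. Let $M$ be holomorphic near $\Omega$ and $O(e^{\kappa|\zeta|})$, with $0\le\kappa\le c_1N$. Then $[M]$ is holomorphic on $I_\rho$, and there*
$$|[1](t)|\ge c\sqrt N\,\big|e^{N(\zeta_tt-\Lambda(\zeta_t))}\big|,\qquad|\mathcal TM(t)|\le Ce^{C\kappa^2/N}\sup_{\zeta\in\Omega}|M(\zeta)|e^{-\kappa|\zeta-\zeta_t|}.\tag{A.5}$$
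*On $I$, we have $[1]=f$ and, if $m\le c_1N$, $F_{\psi_\Delta}=\ell^{1+s}f\,\mathcal TM_\Delta$.*

*Proof.* We have $|\Lambda''|\ge c$ on $J$, and $\Lambda'''$ is bounded near $J$ by (A.3) and Cauchy's estimate. So, for $t'\in I$ and $|t-t'|\le\rho$ small, there is a solution with $|\zeta_t-\zeta_{t'}|\le C\rho$. Then $\zeta_t+\mathcal C\subset\Omega$.

Set $\Phi_t(w)=tw-\Lambda(\zeta_t+w)+\Lambda(\zeta_t)$. On the vertical segment of $\mathcal C$, (A.4) gives $\operatorname{Re}\Phi_{t'}(w)\le-c|w|^2$. Both $\Phi_t$ and $\Phi_{t'}$ vanish to second order at $0$, and their second derivatives differ by at most $C\rho$ on the segment. Hence the same bound holds for $\Phi_t$ when $\rho$ is small. Along the rays, $\operatorname{Re}\Phi_t$ decreases at rate at least $t_1/\sqrt2-t_1/4-\rho>0$. Therefore
$$\operatorname{Re}\Phi_t(w)\le-c\min(|w|^2,|w|),\qquad w\in\mathcal C .$$

For small $c_1$, the decay along the rays shows that $[M]$ is holomorphic and allows the contour to be moved to $\zeta_t+\mathcal C$. Since $\Phi_t(iy)=\Lambda''(\zeta_t)y^2/2+O(|y|^3)$, Laplace's method gives, uniformly,
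$$\int_{\mathcal C}e^{N\Phi_t}\,dw=i\Big(\frac{2\pi}{-N\Lambda''(\zeta_t)}\Big)^{1/2}(1+o(1)).$$
This is the first bound in (A.5). The second follows from it and from the inequality
$$\kappa|w|\le\tfrac c2N\min(|w|^2,|w|)+C\kappa^2/N .$$

For real $t\ge t_1/2$, Laplace inversion expresses $f(t)$ as the integral defining $[1](t)$, taken over the line $\zeta_++i\mathbb R$. On this line the integrand tends to zero at infinity. At heights $|y|\ge R_0$ in $\Omega$, it decreases exponentially towards the left, because $|\Lambda'|\le t_1/4$. So the line can be bent to $\zeta_++\mathcal C$, and $f(t)=[1](t)$.

Take $c_1\le t_1/2$, and insert this formula in $F_{\psi_\Delta}(t)=\mathbb E[\psi_\Delta(X)f(t-v/N)]$. Fubini's theorem gives the last assertion. $\square$

For $F\in C^p(I)$, put $\|F\|_{(p)}=\max_{k\le p}\sup_I|F^{(k)}|/k!$. If $F$ is holomorphic on $I_\rho$, then $\|F\|_{(p)}\le\rho^{-p}\sup_{I_\rho}|F|$. For $p\le m\le c_1N$, Lemma A.1(i) and (A.5) with $\kappa=m$ thus give
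$$\|\mathcal T(M_\Delta-Q_\Delta)\|_{(p)}\le(C\varepsilon^2)^m\|\Delta\|_1 .\tag{A.6}$$

**Lemma A.3.** *There is $c_2\in(0,c_1]$ such that, for $p\le m\le c_2N$, there is a linear map $P\mapsto\Delta(P)$ on real polynomials of degree at most $p$ with*
$$\|\Delta(P)\|_1\le(C/\varepsilon)^m\|P\|,\qquad\|\mathcal TM_{\Delta(P)}-P\|_{(p)}\le\{C^{p+1}e^{-cm}+(C\varepsilon)^m\}\|P\| .$$

*Proof.* Let $M=e^{N\Lambda}P(-N^{-1}\partial_\zeta)e^{-N\Lambda}$. Apply Cauchy's estimate to the $k$th derivative on a disc of radius $k/N\le c_2$. By (A.3), this gives $|M|\le C^p\|P\|$ on $\Omega$. Integration by parts gives $\mathcal TM=P$.

Let $Q$ be the Taylor polynomial of $M$ of degree $m$ at $\zeta_+$, and put
$$u(\zeta)=\frac{|\zeta-\zeta_+|}{\zeta_+-\zeta_-/2}.$$
The disc $\{u\le1\}$ lies in $\Omega$. The polynomial $Q$ is real, and Cauchy's estimate gives $\|Q\|\le C^m\|P\|$. Schwarz's lemma inside the disc and a termwise bound outside it give
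$$|M-Q|\le(m+2)\,C^p\|P\|\,u^m\quad\text{on }\Omega .$$

Since $u(\zeta_t)\le1-c$, we have $u(\zeta)\le(1-c)e^{C|\zeta-\zeta_t|}$. For small $c_2$, (A.5) with $\kappa=Cm$ yields
$$\|\mathcal TQ-P\|_{(p)}\le C^{p+1}(m+2)(1-c)^me^{Cm^2/N}\|P\|\le C^{p+1}e^{-cm}\|P\| .$$
Let $\Delta(P)$ be the vector that Lemma A.1(ii) associates with $Q$. Then (A.6) completes the proof. $\square$

*Proof of Lemma 6.4.* Markov's inequality gives $\mathbb P(T'\le t_1)\le e^{N-N\Lambda(1/t_1)}\le n^{-2}$, which proves (i).

*Step 1: prescribing the signs.* Let $\Upsilon=(p+1)(1+H^2)^p$, so that $\|\omega\|\le\Upsilon$. Newton's interpolation formula at the zeros of $\omega$ reads $F=\mathcal PF+\omega\,\mathcal DF$. Here $\mathcal PF$ is the interpolating polynomial (zero if $\omega$ is constant), and $\mathcal DF$ is, up to sign, a divided difference of order at most $p$. Hence, for real $F$,
$$\|\mathcal PF\|\le\Upsilon\|F\|_{(p)},\qquad\sup_I|\mathcal DF|\le\|F\|_{(p)} .$$

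Put $\mathcal EP=\mathcal TM_{\Delta(P)}-P$ and $m=K_0(p+1)$. By Lemma A.3, we can fix $K_0$ so large that, for all small $\varepsilon$,
$$\|\mathcal EP\|_{(p)}\le\frac{\|P\|}{4\Upsilon}.$$
We take $c_*\le c_2/(2K_0)$, so that $m\le c_2N$.

Given a real $\Psi\in C^p(I)$, consider the equation
$$P=2\|\Psi\|_{(p)}\,\omega-\mathcal P(\Psi+\mathcal EP).$$
Its right side is a contraction in $P$. The solution satisfies $\|P\|\le4\Upsilon\|\Psi\|_{(p)}$, and therefore $\|\mathcal EP\|_{(p)}\le\|\Psi\|_{(p)}$. For $\Delta=\Delta(P)$,
$$\Psi+\mathcal TM_\Delta=\omega\,\big\{2\|\Psi\|_{(p)}+\mathcal D(\Psi+\mathcal EP)\big\},$$
and the expression in braces is nonnegative. We have obtained
$$\omega\,(\Psi+\mathcal TM_\Delta)\ge0\ \text{ on }I,\qquad\|\Delta\|_1\le(C/\varepsilon)^m\|\Psi\|_{(p)} .\tag{A.7}$$

*Step 2: proof of (ii).* Take $\Psi=F_{r_B}/(\ell^{1+s}f)=\mathcal TM_{\Delta^B}$. Since $Q_{\Delta^B}=0$, (A.6) gives $\|\Psi\|_{(p)}\le(C\varepsilon^2)^m$. By (A.7), $\|\Delta\|_1\le(C\varepsilon)^m\le1/4$ for small $\varepsilon$. We now fix such an $\varepsilon$.

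*Step 3: proof of (iii).* We use the fact that near neighbours of a typical curve lie unusually close to the mean, a form of the hubness effect [21]. Let $\mathcal K=\{k:N<k\le2N\}$ and
$$\|x'\|_{\mathcal K}^2=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\frac{\langle x',e_k\rangle^2}{\lambda_k}.$$
This seminorm is $(C/h_n)$-Lipschitz.

For $\zeta\in J$, let $\mathbb E_\zeta$ denote expectation under the law tilted by $e^{-N\zeta T'}$. Under this law, the standardized coordinates with $k\ge2$ are independent $\mathcal N(\pi_k\xi_k,1-\pi_k)$, where $\pi_k=a_k\zeta/(1+a_k\zeta)$. Hence
$$\mathbb E_\zeta\|X\|_{\mathcal K}^2=1-\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\pi_k(1-\pi_k)+\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\pi_k^2(\xi_k^2-1).$$
On $\mathcal K$, the $\pi_k$ are nonincreasing and lie in $[c,1-c]$. By Kolmogorov's inequality, outside a set of $x$ of measure $o(1)$, all partial sums of $(\xi_k^2-1)_{k\in\mathcal K}$ are bounded by $N^{2/3}$. For such $x$, summation by parts shows that, for a constant $\tau\in(0,1/3)$,
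$$\|x\|_{\mathcal K}\ge1-\tau,\qquad\sup_{\zeta\in J}\mathbb E_\zeta\|X\|_{\mathcal K}\le1-3\tau .$$

Define
$$r_*(x')=ch_n^s\min\{1,\ (\|x'\|_{\mathcal K}-1+2\tau)_+/\tau\}.$$
For small $c$, $r_*\in\mathcal H_s$. Moreover $r_*(x)=ch_n^s$, and Lemma B.2 gives $\mathbb E_\zeta r_*(X)\le e^{-c_3N}$ for a constant $c_3>0$.

Fix $t\in I$ and put $\zeta=\zeta_t+iy$. The coordinates $2\le k\le N$ do not enter $r_*$, so by independence
$$\big|\mathbb E[r_*(X)e^{-N\zeta T}]\big|\le e^{-N\Lambda(\zeta_t)-c_3N}(1+cy^2)^{-N/5}.$$
Laplace inversion and the first bound in (A.5) yield
$$|F_{r_*}^{(k)}(t)|\le(CN)^{k+1}e^{-c_3N}f(t),\qquad k\le N/5 .$$

Extend $f$ to $I_\rho$ as $[1]$. Applying (A.5) to $M(\zeta)=\zeta$ gives $|f'/f|\le CN$ there. Take $c_*\le1/5$. On the disc of centre $t$ and radius $\rho'<\rho$, the Taylor polynomial of $F_{r_*}$ of degree $p$ at $t$, divided by $f$, is then bounded by $CNe^{CN\rho'-c_3N}$. For a small fixed $\rho'$, Cauchy's estimate gives
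$$\|F_{r_*}/f\|_{(p)}\le C^pe^{-c_3N/2}.$$

Apply (A.7) to $\Psi=F_{r_*}/(\ell^{1+s}f)$. It gives
$$\|\Delta\|_1\le(C/\varepsilon)^{K_0(p+1)}\ell^{-2}e^{-c_3N/2}.$$
Since $\ell^{-2}$ grows only polynomially in $N$, this is at most $1/4$ for all $p\le c_*N$ once $c_*$ is small enough. $\square$

## B. Appendix

**Lemma B.1** (see [22]). *If $(Z_i)$ is stationary and $g$ is real with $|g|\le1$, then $|\operatorname{Cov}(g(Z_1),g(Z_{1+k}))|\le4\alpha(k)$.*

**Lemma B.2** (see [15]). *If $G$ is a standard Gaussian vector and $g$ is $L$-Lipschitz, then $\mathbb P(g(G)\ge\mathbb Eg(G)+t)\le e^{-t^2/(2L^2)}$ for all $t>0$.*

**Lemma B.3** (Le Cam's two-point bound; see [23]). *For probability measures $\mathbb P_\pm$, real numbers $\vartheta_\pm$ and any statistic $\widehat\vartheta$,*
$$\mathbb E_+|\widehat\vartheta-\vartheta_+|+\mathbb E_-|\widehat\vartheta-\vartheta_-|\ge|\vartheta_+-\vartheta_-|\,\{1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\}.$$
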